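# Tie-Breaking in Steepest Ascent Algorithms for Polyhedral L-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Murota, and Shioura (2014) proved that steepest ascent for a polyhedral L-concave function terminates when ties are broken in favor of the minimal direction, and that it may run forever otherwise. We ask which rules can replace minimality, and how long the algorithm can run without any rule. For a fixed priority order on the directions, the number of iterations per slope is bounded independently of the instance if and only if the order is weakly quasi-submodular on crossing pairs. The same condition characterizes the orders that always terminate when applied blockwise to direct sums. For one fixed order and one fixed flow instance, termination is undecidable for initial vectors with entries in $\mathbb Z[(\sqrt5-1)/2]$. If ties are broken arbitrarily and runs are continued through their limits, the supremum of the ordinal lengths of runs in $n\ge4$ variables is exactly $\omega^{\lfloor n/2\rfloor-1}$. The method also shows that the worst-case ordinal running time of the Ford–Fulkerson algorithm on $m$ arcs, with parallel arcs allowed, is $\omega^{m/2+O(1)}$.

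## 1 Introduction

Hassin's algorithm [8] solves the dual of the minimum cost flow problem by repeatedly raising the potentials on one side of a steepest cut. Chung and Tcha [4] extended it to submodular flows. In discrete convex analysis [11], both are instances of steepest ascent for a polyhedral L-concave function.

Fujishige, Murota, and Shioura [7] showed that this algorithm terminates if it always selects the minimal steepest direction. They also showed that any selection terminates on rational data. Adapting a network of McCormick and Shioura [9], they gave an irrational instance on 14 vertices with an infinite run. This leaves open what property of the minimal rule is really needed, and how much is lost without it.

In this paper we first consider *priority rules*, which select the earliest steepest direction in a fixed linear order of the subsets. We show that the following condition is decisive: two crossing sets never both precede their intersection and their union. It is equivalent to an analogue of the monotonicity theorem of [7], to a uniform bound on the number of iterations per slope, and to termination of the blockwise rule on all direct sums (Theorem 3.1). It holds whenever ties are broken first by a submodular function and then by cardinality. For a suitable order that violates it, termination from a given initial vector is undecidable (Theorem 3.5).

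Second, we allow arbitrary choices and continue an infinite run from its limit. Every run in $n\ge4$ variables has ordinal length less than $\omega^{\lfloor n/2\rfloor-1}$. No smaller bound holds, even for minimum cost flow instances with unit capacities (Theorem 4.2). In particular, the smallest instances with an infinite run have six variables.

The closest earlier work is that of Backman and Huynh [3], which builds on Backman's study of chip-firing [2]. They placed the worst-case ordinal running time of the Ford–Fulkerson algorithm on $m$ arcs between $\omega^{\lfloor m/25\rfloor}$ and $\omega^m$. By planar duality they also obtained runs of length $\omega^k$ for a cut reversal process. Our lower bound uses their idea of nested Euclidean algorithms that recharge one another. Their upper bound gains one tight constraint per power of $\omega$. We show that the *rank* of the tight constraints gains *two*, which is sharp. This also determines their exponent as $m/2+O(1)$ when parallel arcs are allowed (Theorem 5.1). The smallest nonterminating networks for the Ford–Fulkerson algorithm were found by Zwick [16]. For polyhedral M-convex functions, a terminating selection rule was given by Oki and Shioura [14].

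Section 2 collects the facts that we use. Section 3 treats priority rules, and Section 4 treats arbitrary tie-breaking. The Ford–Fulkerson algorithm is discussed in Section 5.

## 2 Preliminaries on Steepest Ascent

### 2.1 Algorithm and Known Properties

Let $V$ be a set of $n$ elements, and let $\chi_X$ denote the characteristic vector of $X\subseteq V$. A polyhedral concave function $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ is *L-concave* [12] if
$$g(p)+g(q)\le g(p\wedge q)+g(p\vee q)$$
for all $p,q$, and $g$ has a constant slope in the direction $\mathbf 1=\chi_V$. **All such functions are assumed to have a maximizer.** Hence $g(p+\lambda\mathbf 1)=g(p)$.

For $p\in\operatorname{dom}g$, let
$$\sigma(p)=\max_{X\subseteq V}g'(p;\chi_X),\qquad \mathcal S(p)=\{X\subseteq V\mid g'(p;\chi_X)=\sigma(p)\}$$
be the *slope* and the family of *steepest directions*. For $X\in\mathcal S(p)$, put
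$$\bar c(p;X)=\sup\{\lambda\ge0\mid g(p+\lambda\chi_X)=g(p)+\lambda\sigma(p)\}.$$
A vector $p$ is a maximizer if and only if $\sigma(p)=0$ [12, Theorem 4.29]. At any other $p$, each $X\in\mathcal S(p)$ is a nonempty proper subset with $0<\bar c(p;X)<\infty$. Since $g$ is polyhedral, $\sigma$ takes finitely many values.

**Steepest Ascent Algorithm**

Step 0: Start from a given $p=p^\circ\in\operatorname{dom}g$.

Step 1: Stop if $\sigma(p)=0$. Otherwise select $X\in\mathcal S(p)$.

Step 2: Replace $p$ by $p+\bar c(p;X)\chi_X$ and return to Step 1. □

Write $\operatorname{osc}(q)=\max_vq(v)-\min_vq(v)$, and define
$$D(p)=\min\{\operatorname{osc}(q-p)\mid q\in\arg\max g\}.$$
Then $|D(p)-D(p')|\le\operatorname{osc}(p-p')$. By invariance along $\mathbf 1$, $D(p)$ is the $\ell_\infty$-distance from $p$ to the smallest maximizer above $p$.

**Proposition 2.1** ([7, Lemmas 4.14 and 6.4]). *Suppose that $\sigma(p)>0$, $X\in\mathcal S(p)$, and $0<\lambda\le\bar c(p;X)$. Put $q=p+\lambda\chi_X$.*

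(i) *$\sigma(q)\le\sigma(p)$.*

(ii) *If $\sigma(q)=\sigma(p)$ and $Y\in\mathcal S(q)$, then $X\cap Y$ and $X\cup Y$ belong to $\mathcal S(p)$.*

(iii) *$D(q)=D(p)-\lambda$.*

In (ii), only the intersection is stated in [7]. The union follows by applying that statement to $\tilde g(p)=g(-p)$, because $\tilde g(-p+\lambda\chi_{V\setminus X})=g(p+\lambda\chi_X)$.

**Proposition 2.2.** *There is a finite set of equations $p(v)-p(u)=\mu$, called walls, with the following property. Every step of the algorithm in a direction $X$ ends on a wall with $|X\cap\{u,v\}|=1$.*

*Proof.* There are finitely many nonempty sets of the form $\arg\max_p\{g(p)-x^{\mathrm T}p\}$. Each is described by finitely many inequalities $p(v)-p(u)\le\mu$ (see [12] and [11, Chapter 7]). Take the corresponding equations as walls.

Let $x$ be a supergradient of $g$ at the midpoint of a step. Since $g$ is affine along the step, the set associated with $x$ contains the whole step. By the definition of $\bar c$, it contains no further point of the ray. Thus one of its inequalities is tight at the endpoint and violated beyond it. □

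### 2.2 A Family of Flow Instances

The dual objective of the minimum cost flow problem with capacities $c$ and costs $\gamma$ is the polyhedral L-concave function
$$g_{\mathrm H}(p)=\sum_{(u,v)}c(u,v)\min\{0,\,p(u)-p(v)+\gamma(u,v)\}.$$
Our examples are of this form with unit capacities.

Fix distinct $s,t\in V$ and a number $\Lambda>0$. A *slot* $i$ consists of two vertices $u_i,v_i$ and a bound $\kappa_i\in[0,\infty]$. Its *content* is $y_i=p(v_i)-p(u_i)$, and it is *empty* if $y_i=0$. For a finite set of slots, put
$$g(p)=\min\{0,\,p(s)-p(t)-\Lambda\}+\sum_i\bigl(\min\{0,y_i\}+\min\{0,\kappa_i-y_i\}\bigr),\tag{2.1}$$
where the last term is omitted if $\kappa_i=\infty$.

Suppose that $0\le y\le\kappa$ and $p(s)-p(t)<\Lambda$. Call $X$ *admissible* at $p$ if $s\in X$, $t\notin X$, and a sufficiently short step along $\chi_X$ preserves $0\le y\le\kappa$.

**Lemma 2.3.** *If some set is admissible at $p$, then $\sigma(p)=1$ and $\mathcal S(p)$ consists of the admissible sets. For each of them, $\bar c(p;X)$ is the longest step that preserves $0\le y\le\kappa$ and $p(s)-p(t)\le\Lambda$.*

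*Proof.* A step of length $\lambda$ increases the first term of (2.1) by at most $\lambda$. The other terms are already at their maximum, zero. Hence $g$ increases by $\lambda$ exactly when the first term does and the others remain zero. □

Along a direction $X$, the contents change at a rate $d\in\{0,\pm1\}^{\text{slots}}$, which we call a *move*. We write moves as signed sums of slots. For example, $-a+b$ transfers content from $a$ to $b$.

Throughout, $r=(\sqrt5-1)/2$, so that $r^j-r^{j+1}=r^{j+2}$.

## 3 Steepest Ascent with a Priority Rule

### 3.1 Algorithm

A *priority order* is a linear order $\prec$ on the nonempty proper subsets of $V$. The *$\prec$-algorithm* selects the first member of $\mathcal S(p)$ in Step 1.

The rule can also be applied to several independent problems at once. Let $g_1,\dots,g_\ell$ be polyhedral L-concave functions on $\mathbb R^V$. Their *direct sum* is $g_1(p^1)+\dots+g_\ell(p^\ell)$, defined on $\ell$ disjoint copies of $V$.

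The *blockwise $\prec$-algorithm* takes the first steepest direction in each block that is not yet at a maximizer, and the empty set in the other blocks. The union of these sets is a steepest direction for the direct sum. By concavity, its step length is the smallest of the step lengths in the unfinished blocks.

### 3.2 Monotonicity Properties

Sets $X,Y$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$, and $V\setminus(X\cup Y)$ are all nonempty. Consider the condition

**(Q)** $\ \min_\prec\{X\cap Y,\,X\cup Y\}\ \prec\ \max_\prec\{X,Y\}$ whenever $X$ and $Y$ cross.

This is weak quasi-submodularity in the sense of Murota and Shioura [13], restricted to crossing pairs.

**Theorem 3.1.** *For a priority order $\prec$, the following are equivalent. The functions range over all polyhedral L-concave functions on $\mathbb R^V$ with a maximizer, and the initial vectors are arbitrary.*

(a) *The order satisfies* (Q).

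(b) *Whenever two consecutive iterations of the $\prec$-algorithm have the same slope, their directions satisfy $X_k\prec X_{k+1}$.*

(c) *There is a constant $N$ such that, in every run of the $\prec$-algorithm, at most $N$ iterations have the same slope.*

(d) *The blockwise $\prec$-algorithm terminates on every finite direct sum.*

(e) *The blockwise $\prec$-algorithm terminates on every direct sum of three functions.*

*If* (Q) *holds, one can take $N=2^n-2$. If it fails, then* (b)–(e) *already fail for minimum cost flow instances with unit capacities.*

The proof is given in Section 3.3. We first derive a large family of terminating rules.

**Corollary 3.2.** *Let $\rho:2^V\to\mathbb R$ be submodular. The algorithm terminates if it always selects the smallest minimizer of $\rho$ on $\mathcal S(p)$. If $\rho$ takes values in $\{0,1,\dots,R\}$, at most $(R+1)(n-1)$ steps have the same slope.*

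*Proof.* The family $\mathcal S(p)$ is closed under union and intersection [7, Proposition 4.1]. So is the family of minimizers of $\rho$ on it, and hence the smallest minimizer is unique. Order the subsets lexicographically by $(\rho(X),|X|)$, resolving remaining ties in any fixed way. The stated rule is the priority rule of this order.

Suppose that crossing sets $X,Y$ both precede $X\cap Y$ and $X\cup Y$. Submodularity forces the four values of $\rho$ to be equal. Then $|X\cap Y|<|X|$ gives $X\cap Y\prec X$, a contradiction. Thus (Q) holds.

Property (b) holds however the remaining ties are resolved. Therefore $(\rho(X_k),|X_k|)$ increases strictly in the lexicographic order while the slope is constant. □

The choice $\rho=0$ gives the minimal rule, and $\rho(X)=-|X|$ gives the maximal rule. Taking $\rho(X)$ to be the number of arcs in the cut defined by $X$ gives a counterpart for cuts of the shortest augmenting path rule [6]. In contrast, an order that prefers sets of size closest to $n/2$ violates (Q) for every even $n\ge4$.

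**Remark 3.3.** The direct sums in (d) and (e) cannot be replaced by single functions. For $n=4,5$ there are orders violating (Q), although every run is finite by Theorem 4.2. We do not characterize the orders that merely terminate on all single functions on a fixed $V$. □

### 3.3 Proof

**Lemma 3.4.** *Assume* (Q). *Let $\sigma(p)>0$, let $X$ be the first member of $\mathcal S(p)$, and put $q=p+\lambda\chi_X$ with $0<\lambda\le\bar c(p;X)$. Suppose that $\sigma(q)=\sigma(p)$ and $Y\in\mathcal S(q)$. Then $X\preceq Y$, and $X\prec Y$ if $\lambda=\bar c(p;X)$.*

*Proof.* By Proposition 2.1 (ii), $X\cap Y$ and $X\cup Y$ lie in $\mathcal S(p)$. Hence they are nonempty proper subsets, and neither precedes $X$.

If one of $X,Y$ contains the other, then $Y$ is one of these two sets, so $X\preceq Y$. Otherwise $X$ and $Y$ cross, and $X$ strictly precedes both their intersection and their union. Condition (Q) then gives $X\prec Y$.

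Finally, if $\lambda=\bar c(p;X)$, then $g'(q;\chi_X)<\sigma(p)$, so $Y\ne X$. □

We now prove Theorem 3.1.

[(a) ⇒ (b) ⇒ (c)] The first implication is Lemma 3.4. By Proposition 2.1 (i), iterations with the same slope are consecutive. By (b), they use distinct directions.

[(a) ⇒ (d) ⇒ (e)] Associate with each unfinished block the pair $(-\sigma,X)$ formed from its slope and its selected direction. These pairs range over a finite set, which we order lexicographically.

By Proposition 2.1 (i) and Lemma 3.4, no pair ever decreases. In each iteration, a block that determines the step length either finishes or has its pair increased. Finished blocks do not move again. This proves (d), and (e) is a special case.

[Failure of (a) implies failure of (c) and (e)] Take crossing sets $X\prec Y$ that both precede $X\cap Y$ and $X\cup Y$. Choose
$$s\in X\cap Y,\qquad u\in X\setminus Y,\qquad v\in Y\setminus X,\qquad t\notin X\cup Y.$$
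Define $g$ by (2.1), using one slot with content $y=p(v)-p(u)$ and bound $1$. In addition, put a slot with bound $0$ between any two vertices in the same one of the four parts determined by $X$ and $Y$.

Suppose that $p$ is constant on each part, $0\le y\le1$, and $p(s)-p(t)<\Lambda$. The admissible sets are $X\cap Y$ and $X\cup Y$, together with $X$ if $y>0$ and $Y$ if $y<1$. By Lemma 2.3, the rule therefore decreases $y$ whenever $y>0$, and increases it when $y=0$.

Take $\Lambda$ to be a positive integer and $p^\circ=0$. The content alternates between $0$ and $1$ for $\Lambda$ iterations, all of slope $1$. Since $\Lambda$ is arbitrary, (c) fails.

Next take three copies with $\Lambda=2$, and start them at $y\chi_{Y\setminus X}$ with $y=1,r,0$, respectively. When the contents are $r^j,r^{j+1},0$ in some order, the two positive contents decrease and the third increases. The step has length $r^{j+1}$ and leaves the contents $r^{j+2},0,r^{j+1}$. Since
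$$\sum_{j\ge0}r^{j+1}=1/r<2,$$
the bound $\Lambda$ is never reached. The run is infinite, so (e) fails. □

### 3.4 An Instance with Undecidable Termination

By [7, Theorem 6.3], every rule terminates on a rational instance with a rational initial vector. Once $\sqrt5$ is allowed in the initial vector, no computable test for termination exists in general.

**Theorem 3.5.** *There exist a priority order $\prec$ and a function $g_{\mathrm H}$ with unit capacities and integer costs for which the following problem is undecidable: given $p^\circ\in\mathbb Z[r]^V$, does the $\prec$-algorithm terminate?*

The proof reads a priority list as a program, as in Conway's FRACTRAN [5]. Undecidability for general systems with piecewise constant derivatives is due to Asarin, Maler, and Pnueli [1]. Here an infinite computation must fit into a trajectory of finite length.

*Proof.* Fix a two-counter machine whose halting problem, as a function of the initial counter values, is undecidable [10]. A machine step either increments a counter, or tests it for zero and decrements it if it is positive.

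Use (2.1) with $\Lambda=200$ and with unbounded slots whose ends are all distinct and different from $s,t$. Every move $d$ is realized by the set
$$\{s\}\cup\{v_i\mid d_i=1\}\cup\{u_i\mid d_i=-1\}.$$
We construct a list of moves, each with a negative entry. The order $\prec$ begins with their sets, followed by $\{s\}$. We start with $p^\circ(s)=p^\circ(t)$.

While the total step length is below $\Lambda$, the algorithm selects the first listed move whose decreasing slots are all nonempty. It applies that move until one of them is empty. If no listed move is available, it selects $\{s\}$ and reaches a maximizer.

[Instructions] Besides data slots, we use two control slots $e_I,h_I$ for each instruction $I$ of a finite program. The *entry moves* $-e_I+h_I$ come last in the list. When $I$ begins, $h_I$ holds an amount $C>0$ and all other control slots are empty. There are three kinds of instructions.

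1. *Apply $d$ and go to $J$.* Here $d$ is a move on data slots with a negative entry. List the moves
$$d-h_I+e_J,\qquad -h_I+e_J$$
in this order. Suppose that the largest possible step along $d$ is $\lambda\in[0,C)$. Then this step is performed, and the whole amount $C$ passes through $e_J$ to $h_J$. In the *reducing* version, the first move is $d-h_I$, and $J$ begins with control amount $C-\lambda$.

2. *Go to $J$ if $x$ is nonempty, and to $J'$ otherwise.* With an empty scratch slot $z$, list
$$-x+z-h_I+e_J,\qquad x-z-h_I+e_J,\qquad -h_I+e_{J'}.$$
If $x$ is empty, only the third move is used. Otherwise the first two alternate until $h_I$ is empty. This takes finitely many steps, because each step but the last has length equal to the original content of $x$. We let $J$ apply $-z+x$, which restores the data.

3. *Halt.* This instruction has no moves.

For the first two kinds, entry moves wait until $h_I$ is empty, since the last move of $I$ is available until then. Each instruction uses total step length at most $2C$.

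[Counters] Put $c_0=0$. We represent counter values $c_1,c_2$ at scale $j\ge1$ by
$$x_i=r^{j+c_i},\qquad x_i'=r^{j+c_i+1}\quad(i=0,1,2),\qquad C=r^{j-1},$$
with scratch slots $w,z$ empty. Initially $j=1$, so a suitable $p^\circ\in\mathbb Z[r]^V$ is computable from $c_1,c_2$.

To *advance pair $i$*, apply in turn
$$-x_i-x_i'+w,\qquad -x_i+x_i',\qquad -w+x_i.$$
This multiplies both contents of the pair by $r$. For $i=0$, use the reducing version of the first instruction. It changes $C$ to $r^{j-1}-r^{j+1}=r^j$, so the scale becomes $j+1$.

The operations on counter $i\in\{1,2\}$ are as follows.

- To increment it, advance pair $i$.
- To decrement it when positive, advance pair $3-i$ and then pair $0$.
- To test it, apply $-x_0-x_i+w$ and branch on $x_0$, which is now nonempty exactly when $c_i>0$. In both branches, restore the data by applying $-w+x_0+x_i$.

After every machine step, advance pairs $1,2,0$ in this order. This increases the scale and preserves the counters. In all these operations the amount applied is smaller than the current $C$, as required.

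A machine step uses at most $20$ instructions and multiplies $C$ by at most $r$. The simulation therefore has total length at most $40/(1-r)<\Lambda$. Hence the algorithm terminates if and only if the machine halts. □

## 4 Steepest Ascent with Arbitrary Tie-Breaking

### 4.1 Transfinite Runs

We now allow any choice in Step 1. Following [2, 3], we continue an infinite sequence of iterations from its limit.

A *run of length $\tau$*, where $\tau$ is an ordinal, is a family $(p_\alpha)_{\alpha\le\tau}$ in $\operatorname{dom}g$ with the following properties. For $\beta<\tau$,
$$\sigma(p_\beta)>0,\quad X_\beta\in\mathcal S(p_\beta),\quad \lambda_\beta=\bar c(p_\beta;X_\beta),\quad p_{\beta+1}=p_\beta+\lambda_\beta\chi_{X_\beta}.$$
For a limit ordinal $\alpha\le\tau$, we have $p_\alpha=\lim_{\beta\to\alpha}p_\beta$.

The shortest path property of [7] survives the passage to limits.

**Lemma 4.1.** *Every run satisfies*
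$$\sum_{\beta<\tau}\lambda_\beta=D(p_0)-D(p_\tau),\tag{4.1}$$
*and extends to a run ending at a maximizer. If $\tau>0$, there are $s,t\in V$ with $s\in X_\beta$ and $t\notin X_\beta$ for all $\beta<\tau$.*

*Proof.* Equation (4.1) follows by transfinite induction from Proposition 2.1 (iii) and the continuity of $D$. The sums of step lengths are thus bounded by $D(p_0)$. Consequently, the limits needed to continue a run exist, and they lie in the closed set $\operatorname{dom}g$. A summable family of positive numbers is countable, so the continuation reaches a maximizer at a countable ordinal.

Let $L$ be the sum in (4.1). Every component of $p_\tau-p_0$ lies in $[0,L]$, whereas
$$\operatorname{osc}(p_\tau-p_0)\ge D(p_0)-D(p_\tau)=L.$$
Hence some component equals $L$ and some component equals $0$. These give $s$ and $t$. □

**Theorem 4.2.** *Consider runs for polyhedral L-concave functions in $n$ variables that have a maximizer.*

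(i) *If $n\le5$, every run is finite. If $n\ge4$, every run has length less than $\omega^{\lfloor n/2\rfloor-1}$.*

(ii) *For all integers $n\ge4$ and $N\ge1$, some minimum cost flow instance with $n$ vertices, unit capacities, and real costs has a run from $p_0=0$ of length at least $\omega^{\lfloor n/2\rfloor-2}\cdot N$.*

*Thus, for $n\ge4$, the supremum of the lengths is $\omega^{\lfloor n/2\rfloor-1}$, and it is not attained. Infinite runs exist if and only if $n\ge6$.*

The two parts are proved in Sections 4.2 and 4.3.

### 4.2 Proof of the Upper Bound

Let $E$ be a finite set. A linear subspace $T\subseteq\mathbb R^E$ is *regular* if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$-vector. The space of potential differences and the space of circulations of a directed graph are regular. Regularity is preserved by projection onto a subset of the coordinates [15], and clearly also by duplication of coordinates.

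**Lemma 4.3.** *Let $T\subseteq\mathbb R^E$ be regular with $\dim T\le\nu$, where $\nu\ge1$. Let $y_0\in\mathbb R^E$ and*
$$y_\alpha=y_0+\sum_{\beta<\alpha}\lambda_\beta d_\beta\qquad(\alpha\le\tau),$$
*where $d_\beta\in T\cap\{0,\pm1\}^E$, $\lambda_\beta>0$, and $\sum_{\beta<\tau}\lambda_\beta<\infty$. Say that $e\in E$ stops step $\beta$ if $d_\beta(e)\ne0$ and $y_{\beta+1}(e)=0$. If all but finitely many steps are stopped by some element, then $\tau<\omega^{\lceil\nu/2\rceil}$.*

*Proof.* Put $Z_\alpha=\{e\mid y_\alpha(e)=0\}$. Let $R_\alpha$ be the dimension of the projection of $T$ onto $\mathbb R^{Z_\alpha}$.

Claim: If $\alpha\le\tau$ is a limit ordinal, then $R_\beta\le R_\alpha-2$ for all sufficiently large $\beta<\alpha$.

[Proof of Claim] Since $y_\beta\to y_\alpha$, there is $\beta_0<\alpha$ such that, whenever $\beta_0\le\beta<\alpha$, we have $Z_\beta\subseteq Z_\alpha$ and step $\beta$ is stopped. The stopping element lies in $Z_{\beta+1}\subseteq Z_\alpha$.

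Fix such a $\beta$. Let $T'$ be the projection of $T$ onto $\mathbb R^{Z_\alpha}$, and let $z$ be the restriction of $y_\beta$ to $Z_\alpha$. Since $z$ is also the restriction of $y_\beta-y_\alpha\in T$, it belongs to $T'$. Its support is $Z_\alpha\setminus Z_\beta$.

The vectors of $T'$ with support in this set form a subspace of dimension $R_\alpha-R_\beta$. Suppose that this dimension is at most one. Then $z$ is zero or has minimal support. By regularity, all entries of $z$ lie in $a\mathbb Z$ for some $a>0$.

The length of step $\beta$ is $|y_\beta(e)|$ for a stopping element $e\in Z_\alpha$, so it is a positive multiple of $a$. Hence the entries of $y_{\beta+1}$ on $Z_\alpha$ again lie in $a\mathbb Z$. By induction, $\lambda_{\beta+j}\ge a$ for all $j<\omega$. This contradicts summability. [End of Claim]

We now show that $R_\alpha\ge2k+1$ whenever $\alpha=\omega^k\cdot\xi\le\tau$ with $k\ge1$ and $\xi>0$.

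For $k=1$, there are arbitrarily large $\beta<\alpha$ for which step $\beta$ is stopped. For these, $d_\beta$ is nonzero on $Z_{\beta+1}$, so $R_{\beta+1}\ge1$. The Claim gives $R_\alpha\ge3$.

For $k>1$, the ordinal $\alpha$ is a limit of smaller ordinals of the form $\omega^{k-1}\cdot\xi'$. The Claim and induction give $R_\alpha\ge(2k-1)+2$.

Since $R_\alpha\le\nu$, we conclude that $\omega^k>\tau$ for $k=\lceil\nu/2\rceil$. □

*Proof of Theorem 4.2* (i). Consider a run of positive length, and take $s,t$ from Lemma 4.1. For a wall $e$ with equation $p(v)-p(u)=\mu$, put
$$y_\alpha(e)=p_\alpha(v)-p_\alpha(u)-\mu.$$
By Proposition 2.2, every step is stopped by a wall.

If a wall involves $s$ or $t$, then $y_\alpha(e)$ is monotone in $\alpha$. Such a wall stops at most one step. Let $E$ consist of the remaining walls, and let $T$ be the space of potential differences on $E$. These walls involve at most $n-2$ vertices, so we may take $\nu=\max\{1,n-3\}$ in Lemma 4.3.

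We have $\lceil\nu/2\rceil=1$ for $n\le5$, and $\lceil\nu/2\rceil=\lfloor n/2\rfloor-1$ for $n\ge4$. □

### 4.3 A Bad Instance

Let $k\ge1$. Consider $2k+1$ slots, arranged in the order
$$a_1,\ a_2,\ \dots,\ a_k,\ o,\ b_k,\ \dots,\ b_2,\ b_1.\tag{4.2}$$
The slot $b_k$ has bound $r$, and all others have bound $1$. We allow the following moves, each applied for the longest step that keeps all contents between zero and their bounds.

| Name | Moves |
|---|---|
| load | $+a_k$, or $+b_k$ |
| subtract | $-a_i+o-b_i$ |
| restore | $-o+x$, for a slot $x\ne o$ |
| copy | $a_{i-1}-a_i+o$, or $o-b_i+b_{i-1}$, for $i\ge2$ |

**Lemma 4.4.** *There is a sequence of $\omega^k$ such steps, with positive lengths and finite total length, that begins and ends with all slots empty.*

*Proof.* Say that pair $i$ is at *level $j$* if $a_i$ and $b_i$ contain $r^j$ and $r^{j+1}$ in some order. Suppose that this is the case and that $o$ is empty. We use two operations.

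To *advance* pair $i$, subtract, and then restore the slot that was emptied. The pair is now at level $j+1$, and $o$ is empty again. The total length is $2r^{j+1}$.

To *duplicate* pair $i$ into an empty pair $i-1$, copy $a_i$, restore $a_i$, copy $b_i$, and restore $b_i$. Both pairs are now at level $j$, and $o$ is empty. The total length is at most $4r^j$.

No upper bound shortens these steps. Each increasing slot either returns to its previous content, or has bound $1$ and is filled from zero by an amount at most $1$.

We prove the following statement by induction on $i$.

> Suppose that pair $i$ is at level $j$, and that $o$ and pairs $1,\dots,i-1$ are empty. Then a sequence of $\omega^i$ steps, of total length at most $C_ir^j$, ends with $o$ and pairs $1,\dots,i$ empty and leaves the other pairs unchanged. Here $C_i$ depends only on $i$.

For $i=1$, advance the pair infinitely often. For $i>1$, repeat the following round infinitely often: duplicate pair $i$, empty pair $i-1$ by the induction hypothesis, and advance pair $i$.

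A round has ordinal length $4+\omega^{i-1}+2=\omega^{i-1}+2$, so all rounds together have ordinal length $\omega^i$. The round starting at level $l$ has total step length at most $(6+C_{i-1})r^l$. In both cases the lengths are bounded by a geometric series, and the contents of the slots involved tend to zero. This proves the statement.

Finally, the two load moves take the empty configuration to one in which pair $k$ is at level $0$. Apply the statement with $i=k$. □

*Proof of Theorem 4.2* (ii). We may assume that $n$ is even, since an isolated vertex can be added. For $n=4$, use (2.1) with $\Lambda=N$ and one slot of bound $1$ on the two vertices other than $s,t$. Alternately filling and emptying the slot gives $N$ steps.

For $n=2k+4\ge6$, take the vertices $s,t,z_0,\dots,z_{2k+1}$. Let the $i$-th slot in (4.2) have content $p(z_i)-p(z_{i-1})$.

In each move of the table, the nonzero entries alternate in sign along the order (4.2). Every such vector is the sequence of consecutive differences of a 0-1 vector on $z_0,\dots,z_{2k+1}$. Hence each move is realized by a set containing $s$ and not $t$.

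Define $g$ by (2.1), with $\Lambda$ larger than $N$ times the total length in Lemma 4.4. By Lemma 2.3, $N$ repetitions of that sequence form a run from $p_0=0$. Its length is $\omega^k\cdot N$. □

## 5 The Ford–Fulkerson Algorithm

Lemmas 4.3 and 4.4 apply to paths as well as to cuts. As in [3], consider a network with finite real capacities. Each step sends as much flow as possible along an arbitrary simple augmenting path, and limits are taken at limit ordinals.

**Theorem 5.1.** *Every run of the Ford–Fulkerson algorithm on a network with $m\ge1$ arcs has length less than $\omega^{\lceil m/2\rceil}$. For $m\ge18$, some network with $m$ arcs, parallel arcs allowed, has a run from the zero flow of length at least $\omega^{\lfloor m/2\rfloor-8}$. Without parallel arcs, the exponent $m/2-O(\sqrt m)$ is attainable.*

*Proof.* For the upper bound, associate with each arc $e$ the two coordinates $f(e)$ and $f(e)-c(e)$, where $f$ is the current flow. Their changes lie in
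$$T=\{(h,h)\mid h\text{ satisfies flow conservation at all nonterminal vertices}\}.$$
This space arises from the circulation space of the network with a return arc added, by projection and duplication of coordinates. It is therefore regular, and $\dim T\le m$.

Each augmentation follows a $\{0,\pm1\}$-vector of $T$ and ends when a changing coordinate reaches zero. The total augmentation is finite because the capacities are. Lemma 4.3 gives the bound.

For the lower bound, divide the slots of Section 4.3 into three groups:
$$\{a_i\mid i\text{ odd}\}\cup\{b_i\mid i\text{ even}\},\qquad \{o\},\qquad \{a_i\mid i\text{ even}\}\cup\{b_i\mid i\text{ odd}\}.$$
Every move involves at most one slot from each group. Represent the slots of group $l$ as the arcs of a loopless directed graph $H_l$, with $H_1,H_2,H_3$ vertex-disjoint. The content of a slot is the flow on its arc, and its bound is the capacity.

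Add vertices $w_0,w_1,w_2,w_3$, with source $w_0$ and sink $w_3$. For $l=1,2,3$, add the arc $(w_{l-1},w_l)$, and the arcs $(w_{l-1},v)$ and $(v,w_l)$ for every vertex $v$ of $H_l$. Give all added arcs a capacity larger than the total length in Lemma 4.4.

Each step in that lemma is realized by a simple augmenting path. If the move involves no slot of group $l$, the path goes directly from $w_{l-1}$ to $w_l$. Otherwise it passes through the arc of that slot, forward for the sign $+$ and backward for the sign $-$. The added arcs are used only forward and never become saturated, so the augmentation equals the step length. This gives a run of length $\omega^k$.

If each $H_l$ consists of parallel arcs on two vertices, the network has $(2k+1)+15$ arcs. Take $k=\lfloor m/2\rfloor-8$, adding an unused arc if $m$ is odd. Without parallel arcs, each $H_l$ can be placed on $O(\sqrt k)$ vertices, and the network has $2k+O(\sqrt k)$ arcs. □
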